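# Which association structures can a convex penalty learn in multivariate categorical response regression?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mutual, joint and conditional independence among categorical responses can be written as sparsity in an orthonormal decomposition of the regression coefficients. We ask whether some convex penalty on the likelihood selects these structures correctly while estimating the coefficients consistently. We take three or more responses, fixed dimensions and a regular design with an intercept. The penalty may depend on the sample size and the predictors, but it depends on the responses only through a scalar tuning parameter.

Under the multinomial likelihood, the three structures behave differently. Mutual independence can always be learned. Joint independence can be learned in the intercept-only model, by a group lasso with suitably superadditive weights, but no convex penalty learns it when the predictors have a density. Conditional independence cannot be learned even in the intercept-only model. There, forests whose edges have Dobrushin coefficients below $\rho$ are learnable if and only if $\rho\le 1/2$. Under the Poisson likelihood, an explicit convex penalty learns all three structures at every parameter value.

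## 1 Introduction

Let $Z=(Z_1,\dots,Z_q)$ be a categorical response with values in $\boldsymbol J=[J_1]\times\dots\times[J_q]$, where each $J_i\ge2$. Given a predictor $x\in\mathbb R^p$, the multinomial model is
$$
\mathbb P(Z=z\mid x)\propto e^{\theta(x,z)},\qquad \theta(x,z)=(\theta x)_z,\qquad \theta\in\mathbb R^{|\boldsymbol J|\times p}.
$$
In the Poisson model, the count in cell $z$ has mean $e^{\theta(x,z)}$.

Zhao, Molstad and Rothman (2024) write $\theta=\sum_kH_k\beta_k$, where the orthonormal columns of $H_k$ span the joint effect of the responses in $k\subseteq[q]$. They show that patterns of zero blocks $\beta_k$ encode mutual, joint and conditional independence. To discover these patterns under either likelihood, they propose
$$
\widehat\theta\in\operatorname*{arg\,min}_\theta\ \{L_n(\theta)+\lambda\,\Omega(\theta)\},\tag{1}
$$
where $L_n$ is the negative log-likelihood and $\Omega$ is convex. Their theory bounds the estimation error. It does not say whether the fitted association structure is correct.

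For a given penalty, correct selection usually requires an irrepresentable condition. But the weights in their penalties are left to the user, and they suggest several alternative penalties. It is therefore natural to ask, for each of their three kinds of independence, whether *any* convex $\Omega$ works at all parameter values.

To see what can go wrong, take three binary responses coded as $s_1,s_2,s_3\in\{\pm1\}$, with no predictors. Describe $\theta$ by the coefficients of $(s_1s_2,s_1s_3,s_2s_3)$. The point $v=(0,b,b)$ is a Markov chain with edge correlation $t=\tanh b$. Relabeling gives twelve such chains, which are the vertices of the cuboctahedron $\{\|\cdot\|_\infty\le b,\ \|\cdot\|_1\le2b\}$.

The direction at $v$ that is orthogonal to the chain model in the Fisher metric is $u=(1,-t,-t)$. Informally, shrinkage keeps the fit inside the chain model only if the penalty does not decrease along $u$. If $t>1/2$, then $u$ points into the cuboctahedron. A convex function on a polytope is largest at a vertex, so one of the twelve chains should defeat the penalty.

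In this paper, we turn this observation into a criterion (Theorem 1) and obtain the following answers.

| Likelihood and design | Mutual | Joint | Conditional |
|---|---|---|---|
| Multinomial, intercept only | yes | yes (Theorem 2) | no; sharp threshold $1/2$ on forests (Theorem 4) |
| Multinomial, predictors with a density | yes | no (Theorem 3) | no (Theorem 3) |
| Poisson | yes | yes | yes (Theorem 5) |

Each negative entry comes from one finite set of parameters that defeats every sequence of convex penalties, even when an oracle chooses $\lambda$.

We end the introduction with notation. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\operatorname{conv}V$ for the convex hull of $V$. For $k\subseteq[q]$, let $|k|_{\boldsymbol J}=\prod_{i\in k}(J_i-1)$. All proofs are in Sections S1–S5.

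## 2 Association structure learning via convex penalties

### 2.1 Overview

Fix $q\ge3$, $\boldsymbol J$, $p$ and a maximal order $d$ with $2\le d\le q$. Choose $U_m$ so that $[m^{-1/2}\mathbf 1_m,U_m]$ is orthogonal. Set $H_k=V_q\otimes\dots\otimes V_1$, where $V_i=U_{J_i}$ for $i\in k$ and $V_i=J_i^{-1/2}\mathbf 1_{J_i}$ otherwise.

The parameter space $\Theta$ consists of all $\theta=\sum_{|k|\le d}H_k\beta_k$ with $\beta_k\in\mathbb R^{|k|_{\boldsymbol J}\times p}$. In the multinomial model we omit $k=\emptyset$, so that $\theta(x,z)$ is taken modulo functions of $x$ alone. In that model, $\Theta_1$ and $\Theta_2$ denote the spans of the effects of order at most one and at most two.

For independent observations $Z^{(i)}$, or independent counts $y_{iz}$, the two losses are
$$
L_n^{\rm Mult}(\theta)=\frac1n\sum_{i=1}^n\Big\{\log\sum_ze^{\theta(x_i,z)}-\theta(x_i,Z^{(i)})\Big\},\qquad
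L_n^{\rm Pois}(\theta)=\frac1n\sum_{i=1}^n\sum_z\big\{e^{\theta(x_i,z)}-y_{iz}\,\theta(x_i,z)\big\}.
$$
The following assumption is in force throughout.

**Assumption 1 (Design).** The $x_i$ are deterministic and have first coordinate $1$. Their empirical distribution converges weakly to a law $\nu$ with $\int xx^\top d\nu$ positive definite. For every $r>0$, $\sup_nn^{-1}\sum_{i\le n}e^{r\|x_i\|}<\infty$.

This holds almost surely for nondegenerate i.i.d. bounded or Gaussian predictors. The case $p=1$ is a contingency table.

We use the following standard consequences of Assumption 1 and convexity (see, e.g., Fahrmeir and Kaufmann, 1985).

- The Hessian $\nabla^2L_n(\theta)$ does not involve the responses. It converges locally uniformly to a continuous, positive definite $I_\theta$, and $L_n$ is strictly convex for large $n$.
- Under $\theta$, $\sqrt n\,\nabla L_n(\theta)\Rightarrow N(0,I_\theta)$. The maximum likelihood estimator over any subspace containing $\theta$ is $\sqrt n$-consistent and asymptotically normal.
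- The minimizer over such a subspace remains consistent when a fixed finite convex penalty is added with $\lambda_n\to0$.

Write $\langle\phi,\psi\rangle_\theta=\langle\phi,I_\theta\psi\rangle$. In the multinomial model,
$$
\langle\phi,\psi\rangle_\theta=\int\operatorname{Cov}_\theta\{\phi(x,Z),\psi(x,Z)\mid x\}\,d\nu(x).
$$

The association graph $G(\theta)$ joins $i$ and $j$ if $\beta_k\ne0$ for some $k\supseteq\{i,j\}$. For a graph $G$, let $\mathfrak L_G=\{\phi\in\Theta:G(\phi)\subseteq G\}$. Each kind of independence assigns a subspace $\mathfrak L(\theta)$ to $\theta$.

1. **Mutual independence.** $\mathfrak L(\theta)=\mathfrak L_{G(\theta)}$ if $G(\theta)$ has no edges, and $\mathfrak L(\theta)=\Theta$ otherwise.
2. **Joint independence.** $\mathfrak L(\theta)=\mathfrak L_G$, where $G$ completes each connected component of $G(\theta)$.
3. **Conditional independence.** $\mathfrak L(\theta)=\mathfrak L_{G(\theta)}$.

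A *penalty* is a convex function $\Omega:\Theta\to(-\infty,\infty]$ that is not identically infinite. It may depend on $n$ and $x_1,\dots,x_n$, but not on the responses.

**Definition 1 (Learnability).** Penalties $\Omega_n$ *learn* a kind of independence on $\Theta'\subseteq\Theta$ if there are tuning parameters $\lambda_n>0$, possibly depending on all the data, such that for every $\theta\in\Theta'$ the estimator (1) satisfies
$$
\widehat\theta\to\theta\ \text{ in probability},\qquad \mathbb P_\theta\{\widehat\theta\in\mathfrak L(\theta)\}\to1.
$$
If such penalties exist, that kind of independence is *learnable* on $\Theta'$.

The two requirements together imply $\mathfrak L(\widehat\theta)=\mathfrak L(\theta)$ with probability tending to one. We call a deterministic sequence $\lambda_n$ *standard* if $\lambda_n\to0$ and $\sqrt n\,\lambda_n\to\infty$.

**Example 1 (Mutual independence).** Take $\Omega=\sum_{|k|\ge2}\|\beta_k\|$, in the spirit of Molstad and Rothman (2023), with standard tuning. Under mutual independence, the gradient of $L_n$ at the main-effects maximum likelihood estimator is $O_p(n^{-1/2})=o_p(\lambda_n)$. That estimator therefore solves (1) with probability tending to one. So mutual independence is learnable on $\Theta$.

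### 2.2 A geometric criterion

Fix a likelihood and a kind of independence. For $v\in\Theta$, let
$$
N_v=\{u\in\Theta:\langle u,\phi\rangle_v=0\text{ for all }\phi\in\mathfrak L(v)\}.
$$
We call $v+N_v$ the *normal flat* at $v$. A finite set $V\subset\Theta$ is an *obstruction* if the normal flat at every $v\in V$ meets the interior of $\operatorname{conv}V$. The interior is taken in the space $W=\sum_{v\in V}\mathfrak L(v)$.

**Theorem 1 (Existence of a convex penalty).** *Let $V\subset\Theta$ be finite.*

*(i) Suppose $V$ is an obstruction. Then there are $\varepsilon>0$ and $\eta_n\to0$ such that, for every $n$ and every penalty $\Omega$, some $v\in V$ satisfies*
$$
\mathbb P_v\big\{\text{for some }\lambda>0,\ (1)\text{ has a solution in }\mathfrak L(v)\text{ within distance }\varepsilon\text{ of }v\big\}\le\tfrac12+\eta_n.
$$
*In particular, the structure is not learnable on any set containing $V$.*

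*(ii) Suppose $V$ can be ordered as $v_1,\dots,v_m$ so that each $v_j+N_{v_j}$ is disjoint from $\operatorname{conv}\{v_1,\dots,v_{j-1}\}$. Then a single finite penalty, with standard tuning, learns the structure on $V$.*

If no ordering as in (ii) exists, then $V$ has a subset in which every normal flat meets the hull of the other points. The gap between (i) and (ii) is therefore the gap between meeting a hull and meeting its interior.

## 3 Relation to existing work

### 3.1 Selection consistency for a given penalty

Irrepresentable conditions govern selection by the lasso (Zhao and Yu, 2006; Zou, 2006) and the group lasso (Bach, 2008). Nardi and Rinaldo (2012) give sufficient conditions for the group lasso in multinomial log-linear models. Failures of $\ell_1$ methods on particular graphs appear in Meinshausen (2008) and Bento and Montanari (2009).

The closest general results are those of Lee, Sun and Taylor (2015) for geometrically decomposable penalties and Vaiter, Peyré and Fadili (2018) for partly smooth penalties. They show that a generalized irrepresentable condition is sufficient and nearly necessary for a given penalty at a given parameter. This cannot settle our question, since by Theorem 1(ii) every single parameter has a penalty that works.

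That the lasso fails on the chain of Section 1 when $t>1/2$ is a routine irrepresentability calculation. The new point is that no convex penalty improves on this threshold over the class of forests. Our positive results use the primal-dual witness method of Wainwright (2009).

### 3.2 Limits of convex methods

Celentano and Montanari (2022) and Tan, Yang and Rush (2026) bound the estimation risk of convex penalties from below in high-dimensional linear regression. Our obstruction concerns selection and occurs in fixed dimension.

Evans (2020) shows that models which overlap tangentially, such as Bayesian networks, cannot be made simultaneously convex, so lasso-type selection is unavailable for them. Our models are coordinate subspaces and do not overlap in his sense. The difficulty here comes from the way $I_\theta$ varies with $\theta$.

Theorem 1 is inspired by revealed preference theory. The construction in part (ii) follows Afriat (1967).

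### 3.3 Poisson likelihoods and concave penalties

Poisson and multinomial maximum likelihood agree when suitable nuisance intercepts are included (Birch, 1963; Baker, 1994). Theorems 4 and 5 show that the two losses are not equivalent under convex penalization.

The penalty in Theorem 5 contains the minimax concave penalty of Zhang (2010). Offsetting its concavity by a smooth convex term is the idea behind the Mnet of Huang et al. (2016). In a closely related multivariate logit model, Kim, Xiao, An and Lu (2026) obtain consistent predictor selection with a nonconvex bridge penalty.

## 4 Statistical properties

### 4.1 Joint independence under the multinomial likelihood

Consider first the global penalty of Zhao, Molstad and Rothman (2024), $\Omega_{\rm global}=\sum_kw_k\|\beta_k\|$, with fixed positive weights. Put $\omega_k=w_k/\sqrt{|k|_{\boldsymbol J}}$.

**Theorem 2 (Superadditive weights).** *Consider the multinomial model with $p=1$. Let $a,b$ range over disjoint nonempty subsets of $[q]$ with $|a\cup b|\le d$.*

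*(i) If $\omega_{a\cup b}>\omega_a+\omega_b$ for all $a,b$, then $\Omega_{\rm global}$ with standard tuning learns joint independence on $\Theta$.*

*(ii) If $\omega_{a\cup b}<\omega_a+\omega_b$ for some $a,b$, then $\Omega_{\rm global}$ does not learn joint independence on $\Theta$, whatever the tuning.*

For example, $w_k=(2|k|-1)\sqrt{|k|_{\boldsymbol J}}$ works at every parameter. The two customary choices, $w_k=1$ and $w_k=\sqrt{|k|_{\boldsymbol J}}$, fall under (ii) with $a$ and $b$ singletons. The proof shows that they fail at a table with mutually independent responses.

Once continuous predictors enter, no change of penalty repairs the failure.

**Theorem 3 (Continuous predictors).** *Consider the multinomial model with $p\ge2$. Suppose that under $\nu$ the predictors other than the intercept have a joint Lebesgue density. Then there is an obstruction, for both joint and conditional independence, in which every association graph has at most one edge. Neither kind of independence is learnable on $\Theta$.*

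So with Gaussian predictors, no convex penalty can be relied on even to find which single pair of responses, if any, is associated. The proof uses parameters with steep slopes.

### 4.2 Conditional independence under the multinomial likelihood

Let $p=1$. The Dobrushin coefficient of an ordered pair of responses is
$$
\Delta(j\mid i)=\max_{a,a'}\ \frac12\sum_c\big|\mathbb P(Z_j=c\mid Z_i=a)-\mathbb P(Z_j=c\mid Z_i=a')\big|.
$$
For binary responses, it is the absolute risk difference. For $0<\rho\le1$, let $\mathcal F_\rho$ be the set of $\theta$ such that $G(\theta)$ is a forest and $\Delta(j\mid i)<\rho$ for every ordered pair of adjacent vertices. The margins are unrestricted.

Let $\theta_{ij}$ be the $J_i\times J_j$ table of the effect $H_{\{i,j\}}\beta_{\{i,j\}}$. Define
$$
\Omega_{\rm forest}(\theta)=\sum_{i<j}\ \min_{f,g}\ \max_{a,c}\big|\theta_{ij}(a,c)-f(a)-g(c)\big|\qquad(\theta\in\Theta_2),
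$$
and set $\Omega_{\rm forest}=\infty$ outside $\Theta_2$. This penalty does not depend on the choice of the $U_m$ or on the category labels. For binary responses, it is the lasso on the two-way effects.

**Theorem 4 (Sharp threshold for forests).** *In the multinomial model with $p=1$, conditional independence is learnable on $\mathcal F_\rho$ if and only if $\rho\le1/2$. For $\rho\le1/2$, it is learned by $\Omega_{\rm forest}$ with standard tuning. For $\rho>1/2$, the set $\mathcal F_\rho$ contains an obstruction in which every association graph has two edges.*

The threshold depends on neither the number of responses nor the numbers of categories. It is a limitation of estimators of the form (1), since thresholding the maximum likelihood estimator recovers every graph in fixed dimension.

### 4.3 The Poisson likelihood

The Poisson model has no obstructions. The expected total count $M(\theta)=\int\sum_ze^{\theta(x,z)}d\nu$ is strictly convex, and $\nabla M(v)=I_v\mathbf 1$, where the constant function $\mathbf 1$ lies in every $\mathfrak L(v)$. Each normal flat is therefore tangent to a level set of $M$. Ordering any finite set by increasing $M$ satisfies Theorem 1(ii).

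This suggests a penalty that works everywhere. Partition the coefficients other than the overall intercept into groups $\beta_g$, each contained in a single $\beta_k$. This covers both global and predictor-wise association learning. Define
$$
M_n(\theta)=\frac1n\sum_{i=1}^n\sum_ze^{\theta(x_i,z)},\qquad P_n(t)=\int_0^t(n^{-3/8}-n^{-1/4}r)_+\,dr.
$$
For large $n$, let $R_n$ solve $\lambda_{\min}\big(n^{-1}\sum_ie^{-R_n\|x_i\|}x_ix_i^\top\big)=n^{-1/8}$. Set
$$
\Omega_n(\theta)=n^{-1/8}M_n(\theta)+\sum_gP_n(\|\beta_g\|)\quad\text{if }\|\theta\|\le R_n,
$$
and $\Omega_n(\theta)=\infty$ otherwise. Let $\widetilde\theta$ be the oracle estimator, which maximizes the likelihood with the truly zero groups held at zero.

**Theorem 5 (Poisson oracle property).** *In the Poisson model, $\Omega_n$ is convex. For every $\theta\in\Theta$, with probability tending to one, the solution of (1) with $\lambda=1$ is*
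$$
\widehat\theta=\widetilde\theta-\log(1+n^{-1/8})\,\mathbf 1.
$$
*Hence mutual, joint and conditional independence are all learnable on $\Theta$.*

The proof uses the Poisson assumption only to ensure that the score is $O_p(n^{-1/2})$. When $p=1$, this also holds for multinomial data at the parameter $\log\mathbb P(Z=z)$. On one and the same contingency table, the Poisson loss therefore admits a convex penalty that learns conditional independence, while the multinomial loss admits none. There is no contradiction, because profiling out the Poisson intercept leaves the multinomial loss with a nonconvex penalty.

## 5 Discussion

### 5.1 Scope of the negative results

Theorems 3 and 4 cover group, overlapping group and latent overlapping group penalties with any weights that do not depend on the responses. They do not cover adaptive weights (Zou, 2006), nonconvex penalties in general, or thresholding after the fit. They also do not exclude a fit that has the correct zeros but a bias that does not vanish.

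### 5.2 Remaining cases

We have not settled the case of equality in Theorem 2, or the boundary between the two parts of Theorem 1. We also do not know exactly which discrete designs allow joint independence to be learned. Finally, our positive results are for fixed dimensions, and versions with growing $p$ and $q$ would be useful.

## Supplementary material

### S1 Proof of Theorem 1

**Part (i).** We work in $W$, to which all gradients and Hessians are restricted. Let $V_0$ be the set of extreme points of $\operatorname{conv}V$. Choose $r>0$ and, for each $v\in V_0$, a vector $u_v\in N_v\cap W$ such that the ball of radius $3r$ about $v+u_v$ lies in $\operatorname{conv}V_0$. Since $v$ is extreme, $u_v\ne0$.

Choose $\varepsilon\in(0,r]$ so small that, for all large $n$ and all $v\in V_0$,
$$
\|I_v\bar I^{-1}-\mathrm{Id}\|_{\rm op}\,\|u_v\|\le r\tag{2}
$$
whenever $\bar I$ is an average of Hessians $\nabla^2L_n(\theta)$ over points with $\|\theta-v\|\le\varepsilon$.

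Let $\theta^\circ$ be the maximum likelihood estimator over $W$. Let $E_v$ be the set of data sets for which $\theta^\circ$ exists, $\|\theta^\circ-v\|\le\varepsilon$ and $\langle\theta^\circ,u_v\rangle_v>0$. Since $\langle v,u_v\rangle_v=0$, asymptotic normality gives $\mathbb P_v(E_v)\to1/2$.

Fix a large $n$ and a penalty $\Omega$. It suffices to find $v\in V_0$ for which the event in the theorem is disjoint from $E_v$. Suppose there is none. Then for each $w\in V_0$ we can pick a data set in $E_w$, a tuning parameter, and a solution $\theta_w\in\mathfrak L(w)$ of (1) with $\|\theta_w-w\|\le\varepsilon$.

Let $v$ maximize $\Omega(\theta_w)$ over $w\in V_0$. From now on, use the data set picked for $v$, and put $g=-\nabla L_n(\theta_v)$. On the segment from $\theta_v$ to any $\theta_w$ we have $\Omega\le\Omega(\theta_v)<\infty$. So $\theta_v$ minimizes $L_n$ on that segment, and $\langle g,\theta_w-\theta_v\rangle\le0$. Therefore
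$$
\langle g,\theta_v\rangle\ge\max_w\langle g,\theta_w\rangle\ge\max_w\langle g,w\rangle-r\|g\|\ge\langle g,v+u_v\rangle+2r\|g\|\ge\langle g,\theta_v+u_v\rangle+r\|g\|.
$$
That is, $\langle g,u_v\rangle\le-r\|g\|$.

Also $g=\bar I(\theta^\circ-\theta_v)$, where $\bar I$ is the average Hessian between these two points. Since $\theta_v\in\mathfrak L(v)$, inequality (2) gives
$$
\langle\theta^\circ,u_v\rangle_v=\langle\theta^\circ-\theta_v,u_v\rangle_v=\langle I_v\bar I^{-1}g,u_v\rangle\le\langle g,u_v\rangle+r\|g\|\le0.
$$
This contradicts the definition of $E_v$.

Because $V$ is finite, along any sequence of penalties one fixed $v$ satisfies the bound for infinitely many $n$. This rules out learnability.

**Part (ii).** Strict separation gives $g_j\perp N_{v_j}$ with $\langle g_j,v_i-v_j\rangle<0$ for all $i<j$. We take $g_1=0$. Orthogonality to $N_{v_j}$ means that $g_j=I_{v_j}f_j$ for some $f_j\in\mathfrak L(v_j)$. Define
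$$
\Omega^{(j)}(\theta)=c_j+t_j\big\{\langle g_j,\theta-v_j\rangle+\epsilon\operatorname{dist}(\theta,\mathfrak L(v_j))\big\},\qquad\Omega=\max_j\Omega^{(j)}.
$$
Take $\epsilon>0$ so small that the term in braces is negative at $v_i$ for all $i<j$. Recursively, choose $c_j>\max_{i<j}\Omega^{(i)}(v_j)$, and then $t_j>0$ so large that $\Omega^{(j)}(v_i)<c_i$ for all $i<j$. Then $\Omega=\Omega^{(j)}$ near $v_j$.

Under $v_j$, let $\widehat\theta$ minimize $L_n+\lambda_n\Omega$ over $\mathfrak L(v_j)$. It is consistent. So with probability tending to one, $R=\nabla L_n(\widehat\theta)+\lambda_nt_jg_j$ is orthogonal to $\mathfrak L(v_j)$. Put $D=\widehat\theta-v_j+\lambda_nt_jf_j\in\mathfrak L(v_j)$. Expanding the gradient gives
$$
R=\{I_{v_j}+o_p(1)\}D+o_p(\lambda_n).
$$
Since $\langle R,D\rangle=0$, we obtain $D=o_p(\lambda_n)$, and hence $R=o_p(\lambda_n)$. Thus $\|R\|\le\lambda_nt_j\epsilon$ with probability tending to one. This is the optimality condition for (1) over all of $\Theta$. ∎

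### S2 Proof of Theorem 2

Let $e_z$ be the indicator vector of cell $z$. The vector $H_k^\top e_z$ has squared norm $|k|_{\boldsymbol J}/|\boldsymbol J|$. Let $\psi_k(z)$ be its normalization to unit length. It depends only on $z_k=(z_i)_{i\in k}$. For disjoint $a$ and $b$, $\psi_{a\cup b}=\psi_a\otimes\psi_b$ up to a fixed ordering of coordinates.

Write $\bar\psi_k$ for the sample mean of $\psi_k$ and $\widehat\psi_k$ for its mean under a fit $\widehat\theta$. Put $\lambda'=\lambda_n\sqrt{|\boldsymbol J|}$. The optimality condition for block $k$ is
$$
\bar\psi_k-\widehat\psi_k\in\lambda'\omega_k\,\partial\|\cdot\|(\widehat\beta_k).\tag{3}
$$

**Part (i).** Let $\widehat\theta$ minimize the objective over $\mathfrak L(\theta)$. It is consistent, and (3) holds for every $k$ inside a component of $G(\theta)$.

Now let $k$ meet the components in nonempty sets $k_1,\dots,k_m$, with $m\ge2$. The components are independent under both $\theta$ and $\widehat\theta$. Hence $\widehat\psi_k=\bigotimes_l\widehat\psi_{k_l}$ and $\bar\psi_k=\bigotimes_l\bar\psi_{k_l}+O_p(n^{-1/2})$. Every factor has norm at most one, so telescoping gives
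$$
\|\bar\psi_k-\widehat\psi_k\|\le\lambda'\sum_l\omega_{k_l}+O_p(n^{-1/2}).
$$
Since $\sum_l\omega_{k_l}<\omega_k$, condition (3) holds for this $k$ with probability tending to one. Thus $\widehat\theta$ is the unique solution of (1).

**Part (ii).** Let $z^*=(1,\dots,1)$, and take
$$
\theta(z)=T\,1\{z_a=z_a^*\}+T\,1\{z_b=z_b^*\}.
$$
Then $\beta_a$ is a positive multiple of $\psi_a(z^*)$. The law of $Z_a$ is a mixture of a point mass and the uniform law, so $\mathbb E\psi_a=m_a\psi_a(z^*)$, with $m_a\to1$ as $T\to\infty$. The same holds for $b$. Fix $T$ with $\omega_am_b+\omega_bm_a>\omega_{a\cup b}$.

Put $\bar\mu_k=\langle\bar\psi_k,\psi_k(z^*)\rangle$, define $\widehat\mu_k$ in the same way, and let $D_n=\bar\mu_{a\cup b}-\bar\mu_a\bar\mu_b$.

Suppose that some tuning learns joint independence at $\theta$. Consistency and (3) give $\bar\mu_a-\widehat\mu_a=\lambda'\omega_a\{1+o_p(1)\}$, and likewise for $b$. With probability tending to one, $\widehat\mu_{a\cup b}=\widehat\mu_a\widehat\mu_b$. Then (3) for $a\cup b$ gives
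$$
\lambda'\omega_{a\cup b}\ge D_n+(\bar\mu_a-\widehat\mu_a)\bar\mu_b+\widehat\mu_a(\bar\mu_b-\widehat\mu_b)=D_n+\lambda'\{\omega_am_b+\omega_bm_a+o_p(1)\}.
$$
It follows that $\mathbb P(D_n<0)\to1$. But $D_n$ is the sample covariance of two independent, nonconstant, bounded variables, so $\mathbb P(D_n<0)\to1/2$. ∎

### S3 Proof of Theorem 3

**Step 1: binary codings.** A *coding* is a triple $s=(s_1,s_2,s_3)$ of functions
$$
s_l(z)=\pm\big(2\cdot1\{z_{i_l}=a_l\}-1\big),
$$
with distinct $i_1,i_2,i_3$ and arbitrary categories and signs. Over all codings, the functions $s_l$ and $s_ls_m$ span the effects of order at most two, modulo constants. Define the offset
$$
o_s=\frac12\sum_{l=1}^3\log(J_{i_l}-1)\,\big(2\cdot1\{z_{i_l}=a_l\}-1\big).
$$

Under $v=o_s+f(x,s)$, the vector $s(Z)$ has mass function proportional to $e^{f(x,s)}$ on $\{\pm1\}^3$. Given $s(Z)$, the responses are independent and uniform on the compatible categories. So conditional expectation given $s(Z)$ maps $\mathfrak L(v)$ into itself. Consequently, a function of $(x,s)$ in $\Theta$ belongs to $N_v$ as soon as it is Fisher-orthogonal to those elements of $\mathfrak L(v)$ that are functions of $(x,s)$.

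**Step 2: steep slopes.** Let $\ell(x)=\pm(x^{(j)}-c)$, where $x^{(j)}$ is a predictor other than the intercept. Let $y$ collect the remaining $p-2$ such predictors. If $h$ is the joint density of $(\ell,y)$, set
$$
\Sigma(r)=\int\binom1y\binom1y^{\!\top}h(r,y)\,dy.
$$
This is an integrable matrix function of $r$. Call $\ell$ *regular* if $0$ is a Lebesgue point of $\Sigma$ and $\Sigma(0)$ is positive definite.

For each $j$, the values of $c$ that give a regular $\ell$ have positive measure. We can therefore fix a finite set $\Lambda=-\Lambda$ of regular functions that spans all linear functions of $x$, including the constant. For each $\ell\in\Lambda$, translate $y$ so that $\Sigma(0)$ is block diagonal.

Dilates of a kernel with an integrable, radially decreasing majorant recover an integrable function at its Lebesgue points (Stein and Weiss, 1971, Chapter I, Theorem 1.25). So for continuous, exponentially decaying $k$,
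$$
T\int k(T\ell(x))\binom1y\binom1y^{\!\top}d\nu=\int k(\xi)\,\Sigma(\xi/T)\,d\xi\ \longrightarrow\ \Sigma(0)\int k(\xi)\,d\xi\qquad(T\to\infty).\tag{4}
$$

We use parameters $v_T=o_s+F_0(s)+T\ell(x)F(s)$ of the following two types. The constant $\zeta$ is chosen in Step 4.

| Type | $F$ | $F_0$ | $\mathcal A$ | $C$ |
|---|---|---|---|---|
| I | $s_1+s_2+s_3$ | $0$ | $\operatorname{span}(s_1,s_2,s_3)$ | $s_1s_2+s_1s_3+s_2s_3$ |
| II | $2s_1+2s_2+s_1s_2+s_3$ | $\zeta s_3$ | $\operatorname{span}(s_1,s_2,s_3,s_1s_2)$ | $s_1s_3$ |

Their graphs have at most one edge, so $\mathfrak L(v_T)$ is the same for joint and conditional independence. With $\xi=T\ell(x)$, the functions of $(x,s)$ in $\mathfrak L(v_T)$ form the space $\operatorname{span}(1,\xi,y)\otimes\mathcal A$.

Let $Q_\xi\propto e^{F_0+\xi F}$ be a law on $\{\pm1\}^3$. In both types, $F$ has a unique maximizer and a unique minimizer. So covariances under $Q_\xi$ decay exponentially in $|\xi|$. The form
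$$
[\phi,\psi]=\int_{\mathbb R}\operatorname{Cov}_{Q_\xi}\{\phi(\xi,s),\psi(\xi,s)\}\,d\xi
$$
is an inner product on $\mathcal A+\xi\mathcal A$. Let $A+\xi B$ be the projection of $C$ onto this space.

Now project $C$ onto $\operatorname{span}(1,\xi,y)\otimes\mathcal A$ using $\langle\cdot,\cdot\rangle_{v_T}$. By (4), the normal equations multiplied by $T$ converge to a nonsingular system in which the $y$-block separates. The coefficients of $(1,\xi,y)$ therefore converge to $(A,B,0)$. By Step 1, the residual $u_T$ satisfies
$$
u_T\in N_{v_T}\cap\Theta_2,\qquad u_T/T\to-\ell B.\tag{5}
$$

**Step 3: in type I, $B$ is a positive multiple of $F$.** Under $Q_\xi$, the $s_l$ are independent with mean $\tanh\xi$. So $C-2\tanh(\xi)F$ is uncorrelated with each $s_l$. The functions $1$ and $\xi$ are orthogonal for the weight $\operatorname{sech}^2\xi$, and hence
$$
B=2F\,\frac{\int\xi\tanh\xi\,\operatorname{sech}^2\xi\,d\xi}{\int\xi^2\operatorname{sech}^2\xi\,d\xi}.
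$$
By (5), the scaled flat $(v_T+N_{v_T})/T$ contains points of $\Theta_2$ converging to $0$.

**Step 4: in type II, $B$ has a nonzero $s_1s_2$ coefficient for some $\zeta$.** Call this coefficient $\gamma(\zeta)$. Let $\Psi\in\mathcal A+\xi\mathcal A$ represent, with respect to $[\cdot,\cdot]$, the functional that returns the coefficient of $\xi s_1s_2$. Then $\Psi\ne0$.

Under $Q_\xi$, the variable $s_3$ is independent of the exchangeable pair $(s_1,s_2)$. So $\Psi$ does not depend on $\zeta$ and has the form
$$
\Psi=\psi_1(\xi)(s_1+s_2)+\psi_{12}(\xi)s_1s_2,
$$
with $\psi_1$ and $\psi_{12}$ affine. Moreover,
$$
\gamma(\zeta)=[s_1s_3,\Psi]=\int\tanh(\xi+\zeta)\,k(\xi)\,d\xi,\qquad k(\xi)=\operatorname{Cov}_{Q_\xi}(s_1,\Psi).
$$

Suppose $\gamma\equiv0$. Differentiating in $\zeta$ shows that the convolution of $k$ with $\operatorname{sech}^2$ vanishes. The Fourier transform of $\operatorname{sech}^2$ is $\pi\omega/\sinh(\pi\omega/2)$, which has no real zeros. So $k\equiv0$.

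For each $\xi$, the function $\Psi$ is then uncorrelated with $s_1$ and, by symmetry, with $s_2$. On $\{\pm1\}^2$, this forces $\Psi$ minus its mean to be a multiple of $s_1s_2\,e^{-\xi(2s_1+2s_2+s_1s_2)}$. Comparing the coefficients of $s_1$ and $s_1s_2$ gives
$$
\psi_1(\xi)=\psi_{12}(\xi)\,\frac{e^{-5\xi}-e^{3\xi}}{e^{-5\xi}+2e^{\xi}+e^{3\xi}}.
$$
The fraction tends to $\mp1$ as $\xi\to\pm\infty$, which is impossible for a ratio of affine functions. Hence $\psi_{12}\equiv0$ and $\psi_1\equiv0$, contradicting $\Psi\neq0$.

Fix $\zeta$ with $\gamma=\gamma(\zeta)\ne0$. By (5), the scaled flat of a type II parameter contains points of $\Theta_2$ converging to $\ell\,(F-B/\gamma)$. This limit lies in $\Theta_1$.

**Step 5: the obstruction.** Let $V_T$ consist of the type I parameters with slope $KT$ and the type II parameters with slope $T$, over all codings and all $\ell\in\Lambda$. Then $W=\Theta_2$. The polytopes $T^{-1}\operatorname{conv}V_T$ converge to
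$$
\mathcal P=\operatorname{conv}\{K\ell F_{\rm I}(s),\ \ell F_{\rm II}(s)\}.
$$
This polytope is centrally symmetric and spans $\Theta_2$, so $0$ is an interior point.

The hull of the points $\ell F_{\rm I}(s)$ is a neighborhood of $0$ in $\Theta_1$. So for large $K$, the polytope $\mathcal P$ contains twice each of the finitely many limit points from Step 4. Those limit points are then interior to $\mathcal P$.

Thus every scaled normal flat contains points of $\Theta_2$ converging to an interior point of $\mathcal P$. It follows that $V_T$ is an obstruction for large $T$. ∎

### S4 Proof of Theorem 4

#### Learnability for $\rho\le1/2$

Let $\theta\in\mathcal F_{1/2}$, and let $\widehat\theta$ minimize the objective over $\mathfrak L(\theta)$. It is consistent. Write $\bar\pi$ and $\widehat\pi$ for the empirical and fitted distributions.

The main effects are unpenalized, so $\bar\pi$ and $\widehat\pi$ have the same one-way margins. The differences of two-way margins, $R_{ij}=\bar\pi_{ij}-\widehat\pi_{ij}$, therefore have zero row and column sums. On such tables, $\|\cdot\|_1$ is dual to the quotient norm in $\Omega_{\rm forest}$. Hence $\|R_{ij}\|_1\le\lambda_n$ on every edge. If the same bound holds on every non-edge, then $\widehat\theta$ solves (1).

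Let $\check\pi$ be the Markov distribution on $G(\theta)$ that has the empirical vertex and edge margins. It is a smooth function of $\bar\pi$ and equals the true distribution when $\bar\pi$ does. So $\bar\pi_{ij}-\check\pi_{ij}=O_p(n^{-1/2})$. If $i$ and $j$ lie in different components, then $\check\pi_{ij}=\widehat\pi_{ij}$, and the bound follows.

Otherwise, let $e_1,\dots,e_m$ be the path from $i$ to $j$, with $m\ge2$. Let $D_l$ be the diagonal matrix of the margin at the $l$th interior vertex. Then
$$
\check\pi_{ij}=\bar\pi_{e_1}D_1^{-1}\bar\pi_{e_2}\cdots D_{m-1}^{-1}\bar\pi_{e_m},
$$
and the same formula holds for $\widehat\pi_{ij}$ with the fitted edge margins. Telescoping gives
$$
\check\pi_{ij}-\widehat\pi_{ij}=\sum_{l=1}^m(\widehat\pi_{e_1}D_1^{-1})\cdots(\widehat\pi_{e_{l-1}}D_{l-1}^{-1})\,R_{e_l}\,(D_l^{-1}\bar\pi_{e_{l+1}})\cdots(D_{m-1}^{-1}\bar\pi_{e_m}).
$$

The left factors are column-stochastic and the right factors are row-stochastic. Each factor preserves zero row and column sums, and multiplies the $\ell_1$ norm by at most its Dobrushin coefficient (Dobrushin, 1956). With probability tending to one, all these coefficients are at most some fixed $\rho_1<1/2$. Since $m\rho_1^{m-1}\le2\rho_1$ for $m\ge2$,
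$$
\|R_{ij}\|_1\le2\rho_1\lambda_n+O_p(n^{-1/2}).
$$
This is below $\lambda_n$ with probability tending to one.

#### An obstruction for $\rho>1/2$

The cuboctahedron of Section 1 has no interior in the main-effect directions. We thicken it by adding small main effects, chosen so that the normal flats still enter the hull.

**Step 1: three binary variables.** Let $t=\tanh b$. For $c,\delta>0$, define
$$
f_3=b(s_1s_3+s_2s_3)+\delta(s_1+s_2+cs_3).
$$
Under $f_3$, the variables $s_1$ and $s_2$ are independent given $s_3$, each with mean $\mu(s_3)=\tanh(bs_3+\delta)$. So
$$
u=\{s_1-\mu(s_3)\}\{s_2-\mu(s_3)\}
$$
is uncorrelated with every function of $(s_1,s_3)$ and every function of $(s_2,s_3)$. Thus $u\in N_{f_3}$.

Use as coordinates the coefficients of $(s_1s_2,s_1s_3,s_2s_3;\ \delta s_1,\delta s_2,\delta s_3)$. Then $f_3=(0,b,b;\,1,1,c)$. Since $\mu(s_3)=ts_3+\delta(1-t^2)+O(\delta^2)$,
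$$
u\to u_0=\big(1,-t,-t;\ -(1-t^2),\,-(1-t^2),\,2t(1-t^2)\big)\qquad(\delta\to0).
$$

Let $O$ be the orbit of $f_3$ under permutations and sign changes of $s_1,s_2,s_3$. In these coordinates, $O$ does not depend on $\delta$. It spans $\mathbb R^6$ and has centroid $0$, so $0$ is interior to $\operatorname{conv}O$. It contains
$$
f_1^\pm=\big(b,b,0;\ \pm(c,1,1)\big),\qquad f_2^\pm=\big(b,0,b;\ \pm(1,c,1)\big).
$$

Put $\alpha=2/(1+2t)$ and $\tau=\alpha b(1-t^2)$. For $t$ near $1/2$, let $c$ be the positive root of
$$
(c+2t\tau)(1+c)=2(1-\tau),\tag{6}
$$
and put $\kappa=c+2t\tau$.

At $t=1/2$ we have $\alpha=1$ and $\tau=\frac38\log3<\frac23$. The left side of (6) is then smaller than the right side at $c=0$ and larger at $c=1-\tau$. So the root exists and $0<\kappa<1$. By continuity, we can fix $t\in(1/2,\rho)$ with $0<\kappa<\alpha<1$.

Using $1-\alpha t=\alpha/2$ and (6),
$$
f_3+\alpha b\,u_0=\Big(\alpha b,\frac{\alpha b}2,\frac{\alpha b}2;\ 1-\tau,\,1-\tau,\,\kappa\Big)=\frac{\alpha+\kappa}4(f_1^++f_2^+)+\frac{\alpha-\kappa}4(f_1^-+f_2^-).
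$$
The four weights are positive and sum to $\alpha<1$. So this point is interior to $\operatorname{conv}O$, and the same holds for $f_3+\alpha b\,u$ when $\delta$ is small. By symmetry, the normal flat at every point of $O$ meets the interior of $\operatorname{conv}O$.

As $\delta\to0$, the Dobrushin coefficients on the two edges tend to $t$. Fix $\delta$ small enough that they are also below $\rho$.

**Step 2: general $q$ and $\boldsymbol J$.** Using the codings of Section S3, let
$$
V=\{o_s+f(s):s\text{ a coding},\ f\in O\}.
$$
Given $s(Z)$, the responses are uniform on the compatible categories. So the Dobrushin coefficients equal those of the binary chain, and $V\subset\mathcal F_\rho$. Also $W=\Theta_2$.

The set $V$ spans $\Theta_2$ and is invariant under relabeling the categories of each response. These relabelings act transitively on the cells, so the centroid of $V$ is $0$. Hence $0$ is interior to $\operatorname{conv}V$.

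Let $\mathcal P_s=o_s+\operatorname{conv}\{f(s):f\in O\}$. The point $o_s$ is in the relative interior of $\mathcal P_s$ and lies in the span of $s_1,s_2,s_3$. So $(1+\eta)o_s\in\mathcal P_s$ for some $\eta>0$. Since $0$ is interior to $\operatorname{conv}V$, so is $o_s$.

Every other relative interior point of $\mathcal P_s$ lies strictly between $o_s$ and a point of $\mathcal P_s$, so it too is interior to $\operatorname{conv}V$. By Step 1 above and Step 1 of Section S3, the normal flat at $o_s+f(s)$ contains a relative interior point of $\mathcal P_s$. Thus $V$ is an obstruction. ∎

### S5 Proof of Theorem 5

If $\|\theta\|\le R_n$, then $\theta(x_i,z)\ge-R_n\|x_i\|$. So the Hessian of $n^{-1/8}M_n$ is at least $n^{-1/4}\,\mathrm{Id}$ on this ball.

The function $P_n(t)+n^{-1/4}t^2/2$ has derivative $\max(n^{-3/8},n^{-1/4}t)$, so it is convex and increasing. Because the basis is orthonormal, both terms in
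$$
\Omega_n=\Big\{n^{-1/8}M_n-\frac{n^{-1/4}}2\sum_g\|\beta_g\|^2\Big\}+\sum_g\Big\{P_n(\|\beta_g\|)+\frac{n^{-1/4}}2\|\beta_g\|^2\Big\}
$$
are convex on the ball. For each fixed $R$, the matrix $n^{-1}\sum_ie^{-R\|x_i\|}x_ix_i^\top$ has a positive definite limit. Hence $R_n\to\infty$.

Put $\widehat\theta=\widetilde\theta-\log(1+n^{-1/8})\mathbf 1$. It is consistent, so it lies in the open ball with probability tending to one. Since $L_n^{\rm Pois}-M_n$ is linear,
$$
\nabla\big(L_n^{\rm Pois}+n^{-1/8}M_n\big)(\widehat\theta)=\nabla L_n^{\rm Pois}(\widetilde\theta).
$$

This gradient vanishes on the intercept and on the truly nonzero groups. With probability tending to one, those groups have $\|\widehat\beta_g\|>n^{-1/8}$, where $P_n$ is constant. On the zero groups, the gradient is $O_p(n^{-1/2})$, which is smaller than $P_n'(0+)=n^{-3/8}$ with probability tending to one.

On these events, every directional derivative of the objective at $\widehat\theta$ is nonnegative. The objective is strictly convex, so $\widehat\theta$ is its unique minimizer. ∎
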